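# Avoiding Goodhart's Law at the Cost of a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a proxy reward lies within an angle θ of the true reward. Karwowski et al. (2024) showed how to stop optimising the proxy before the true return can fall. Their optimality guarantee, like those of later max-min methods, concerns only the least favourable reward. We first show that these methods can obtain an arbitrarily small fraction of the safely available gain, even when the proxy happens to be exact. We then strengthen their stopping theorem. We give a rule that avoids Goodharting and, *for every admissible true reward at once*, obtains half of the gain of the best Goodhart-free policy for that reward. The constant 1/2 holds in every dimension, needs no concavity assumption, and is optimal. We also determine the exact trade-off between this guarantee and the max-min one. If a single training run must serve every θ, with a relative margin δ, the optimal fraction is Θ(1/log(1/δ)), whereas steepest ascent can give O(δ). Finally, we find the optimal constant for an arbitrary proper cone of rewards, and show that it equals 1/2 precisely for ellipsoidal cones.

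## 1 Introduction

A reward function usually approximates what its designer wants. Optimising it may therefore improve the true objective at first and damage it later, a pattern known as *Goodharting*. The main theorem of Karwowski et al. (2024) identifies the policy updates that cannot cause such damage, given a bound θ on the angle between the proxy and the true reward. Their algorithm follows steepest ascent and stops before the first update that fails this test.

This leaves open how much reward is lost. In their experiments, the average loss was between 10% and 44%, depending on the environment. Some loss is unavoidable, since a method that protects every admissible reward can reach only certain policies. But we may still ask: *How close can we get to the best of those policies without knowing the true reward?* *Must the training run depend on θ?* *How does the answer depend on the shape of our uncertainty?*

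In this paper, we answer these questions. First, we show that the existing rules have no constant-factor guarantee of this kind (Proposition 1). Next, we turn the two-policy test of Karwowski et al. into an exact formula for the range of possible relative gains (Theorem 1). We use it to derive a stopping rule with the optimal factor of two (Theorem 2), and the optimal trade-off with worst-case performance (Corollary 1). Finally, we treat runs that do not depend on θ (Theorem 3) and general uncertainty sets (Theorem 4).

### 1.1 Related Work

Karwowski et al. (2024) formulate their optimality results in terms of worst-case return. Laidlaw et al. (2025) replace the angle by a correlation under a reference policy, and maximise a lower bound on the improvement that involves the χ² divergence. Liu et al. (2026) solve the corresponding max-min problem exactly, which is the strongest guarantee for this model that we know of. Petrik et al. (2016) maximise worst-case improvement over a baseline when the dynamics are uncertain. In contrast, we compare with a separate optimum for each possible true reward. The max-min guarantee is one endpoint of our trade-off curve.

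Our criterion is that of Kalai and Smorodinsky (1975), with one bargainer for each admissible reward. Related ratios appear in robust decision making (Weber, 2026) and fair learning (Han et al., 2026), and Alamdari et al. (2024) apply social choice to occupancy measures. It is classical that the solution of Nash (1950) gives each of n bargainers a 1/n share of their ideal gain. Here there are infinitely many bargainers, and the share is 1/2 in every dimension.

The proof of that bound adapts the first-order argument of Kiefer and Wolfowitz (1960) for determinant maximisation, which also underlies the theory of barrier functions (Nesterov and Nemirovskii, 1994). We apply it to the rank-two determinant of a circular cone (see Faraut and Korányi, 1994). The algebra behind Theorem 1 is standard in that setting. Theorem 3 uses the doubling technique from online algorithms, and Theorem 4 uses a characterisation of ellipsoidal cones by Jerónimo-Castro and McAllister (2013).

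## 2 Preliminaries

We consider a finite Markov decision process (MDP) with discount factor $\gamma<1$ and a fixed initial policy $\pi_0$. The return of a policy $\pi$ under a reward $R$ is $J_R(\pi)=R\cdot\eta^\pi$, where $\eta^\pi$ is its discounted state-action occupancy measure. A *bandit* is an MDP with one state.

### 2.1 The Space of Gains

The occupancy measures form a polytope $\Omega$, defined by nonnegativity and one flow equation per state (Puterman, 1994, Section 6.9). Let $V$ be the solution space of the homogeneous flow equations, and assume $d=\dim V\ge2$. We represent a policy by its displacement $x=\eta^\pi-\eta^{\pi_0}$, which lies in the polytope
$$K=\Omega-\eta^{\pi_0}\subset V,\qquad 0\in K.$$
We identify each reward with its orthogonal projection onto $V$. The *gain* $J_R(\pi)-J_R(\pi_0)$ is then $\langle R,x\rangle$.

Let $r$ be the projected proxy, scaled to unit length, and let $\theta\in(0,\pi/2)$. We write vectors as $x=yr+u$ with $u\perp r$. The admissible true rewards form the cone
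$$U_\theta=\{R\in V:\langle R,r\rangle\ge\cos\theta\,\|R\|\}.$$
Its dual cone, consisting of the updates that harm no admissible reward, is
$$C_\theta=\{x:\langle r,x\rangle\ge\sin\theta\,\|x\|\}=\{x:y\ge\tan\theta\,\|u\|\}.\tag{1}$$
This identity is the content of Theorem 1 of Karwowski et al. (2024) for $\theta<\pi/2$. We write $x\succeq_\theta z$ if $x-z\in C_\theta$, that is, if $\langle R,x\rangle\ge\langle R,z\rangle$ for all $R\in U_\theta$.

Our guarantees hold for any Euclidean space $V$ containing $K$. In particular, if $\eta^{\pi_0}$ has full support, we may take the vectors with coordinate sum zero and the inner product $\sum_{s,a}x(s,a)z(s,a)/\eta^{\pi_0}(s,a)$. The cosine of the angle between two rewards is then their correlation under $\pi_0$. In this geometry, the objectives of Liu et al. (2026) and Laidlaw et al. (2025) are, up to scale,
$$W_\theta(x)=y\cos\theta-\|u\|\sin\theta\qquad\text{and}\qquad L_\theta(x)=y-\|x\|\sin\theta.$$
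Note that $W_\theta(x)$ is the least gain among unit rewards at angle $\theta$ from $r$. We put $W_\theta^\star=\max_KW_\theta$.

### 2.2 Quantifying the Cost of Safety

**Definition 1 (Safe runs and policies).** A *run* is a finite sequence $0=x_0,x_1,\dots,x_m$ in $K$, interpolated linearly. It is *θ-safe* if all its steps lie in $C_\theta$. A policy $x\in K$ is *θ-safe* if $x\in C_\theta$, and *strictly safe* if $x\in\operatorname{int}C_\theta$.

A run is safe exactly when no admissible reward ever decreases along it. The endpoints of safe runs are exactly the safe policies, since each safe policy is reached by the segment from $0$. Thus the most that any Goodhart-free method can gain under a reward $R$, even if it is tailored to $R$, is
$$H_\theta(R)=\max_{z\in K\cap C_\theta}\langle R,z\rangle.$$

**Definition 2 (Safe ratio).** The *safe ratio* $\rho_\theta(x)$ of a safe policy is the largest $c\in[0,1]$ such that $\langle R,x\rangle\ge cH_\theta(R)$ for every $R\in U_\theta$. Equivalently, $x\succeq_\theta cz$ for every $z\in K\cap C_\theta$.

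We omit the subscript $\theta$ when it is fixed. All proofs are in the appendix.

## 3 Worst-Case Rules Can Lose Almost All of the Safe Gain

**Proposition 1.** *For every $\theta\in(0,\pi/2)$ and $\varepsilon>0$, there is a bandit, with uniform initial policy, in which each of the following policies has $\langle r,x\rangle<\varepsilon H_\theta(r)$:*

1. *the output of steepest ascent, stopped before its first unsafe step;*
2. *every maximiser of $W_\theta$;*
3. *every maximiser of $L_\theta$.*

In this bandit the Euclidean and χ² geometries agree, so the example applies to all three methods as originally formulated.

The mechanism is simple. Steepest ascent hits a facet of $K$ along which further movement is very slightly unsafe, and it stops there. Distant points of that facet are nevertheless safe relative to the *initial* policy. Moving to them sacrifices a bounded amount for one extreme reward and gains an arbitrarily large amount for others. A worst-case rule declines this exchange.

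## 4 Comparing Policies Across All True Rewards

To evaluate such exchanges, we need their size as well as their sign. Define
$$B(x,z)=\langle r,x\rangle\langle r,z\rangle-\sin^2\theta\,\langle x,z\rangle,\qquad Q(x)=B(x,x).$$

**Theorem 1 (Range of relative gains).** *Let $x\in\operatorname{int}C_\theta$ and $z\in V$. As $R$ ranges over $U_\theta\setminus\{0\}$, the ratio $\langle R,z\rangle/\langle R,x\rangle$ takes exactly the values in $[\lambda_-,\lambda_+]$, where*
$$\lambda_\pm(x,z)=\frac{B(x,z)\pm\sqrt{B(x,z)^2-Q(x)Q(z)}}{Q(x)}.$$
*In particular, $\lambda_++\lambda_-=2B(x,z)/Q(x)$ and $\lambda_+\lambda_-=Q(z)/Q(x)$.*

The test of Karwowski et al. decides whether $\lambda_-<1$. The additional fact that we need is that $\lambda_++\lambda_-$ is *linear* in $z$. One linear optimality condition can therefore control the best and worst cases of every competing policy together.

## 5 Preventing Goodharting with an Optimal Guarantee

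For $t\ge0$, let $x(t)$ be the point of $K$ nearest to $tr$. For $t>0$, this is the policy that maximises the regularised proxy gain $\langle r,x\rangle-\|x\|^2/(2t)$, so $t$ measures optimisation pressure.

**Theorem 2 (Optimal stopping for every true reward).** *The set of $t\ge0$ satisfying*
$$\langle r,x(t)\rangle\ge t\sin^2\theta\tag{2}$$
*is an interval $[0,t^\star]$. Let $x^\star=x(t^\star)$.*

*(a) The segment from $0$ to $x^\star$ is a θ-safe run, and*
$$\langle R,x^\star\rangle\ge\tfrac12H_\theta(R)\qquad\text{for every }R\in U_\theta.$$

*(b) If a strictly safe policy exists, then $x^\star$ is the unique maximiser of $Q$ on $K\cap C_\theta$. It is also the unique strictly safe policy such that*
$$\lambda_+(x^\star,z)-1\le1-\lambda_-(x^\star,z)\qquad\text{for every }z\in K.$$

*(c) For every θ, there is a bandit in which every safe policy has safe ratio at most $1/2$.*

The rule is to increase the pressure until the proxy gain per unit of pressure falls to $\sin^2\theta$. The curve $x(t)$ serves only to locate $x^\star$, and the safe run is the segment leading to it.

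Part (b) explains the guarantee. If any other policy gains $1+a$ times as much as $x^\star$ for some admissible reward, then it gains at most $1-a$ times as much for another. A safe competitor never has negative gain, so it must have $a\le1$.

Our next result shows precisely how much worst-case performance must be given up.

**Corollary 1 (Optimal trade-off).** *For each $\beta\in[0,1/2]$, there is a safe policy $x$ with*
$$\rho_\theta(x)\ge\beta\qquad\text{and}\qquad W_\theta(x)\ge(1-\beta)W_\theta^\star.$$
*For every θ and β, the factor $1-\beta$ is the largest that can be guaranteed in all MDPs.*

The case $\beta=0$ is the max-min guarantee. The case $\beta=1/2$ is attained by $x^\star$. We can also certify the output of an arbitrary optimiser by solving one ordinary RL problem.

**Corollary 2 (Stopping certificate).** *Let $x$ be strictly safe, and let $R_x=\langle r,x\rangle r-\sin^2\theta\,x$. If $\max_{z\in K}\langle R_x,z\rangle\le(1+\varepsilon)\langle R_x,x\rangle$, then $\rho_\theta(x)\ge1/(2+2\varepsilon)$.*

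### 5.1 One Run for Every Angle

Steepest ascent has an advantage over the segment in Theorem 2: only its stopping time depends on θ. We now ask for the best run with this property. Given a run, let $x^\theta$ be the endpoint of its longest θ-safe initial part. This is the stopping criterion of Karwowski et al.

We require competitors to be safe with a margin $\delta>0$. Define $\theta'$ by $\tan\theta'=(1+\delta)\tan\theta$. Let $\rho_{\theta,\delta}(x)$ be the largest $c\in[0,1]$ such that $x\succeq_\theta cz$ for all $z\in K\cap C_{\theta'}$.

**Theorem 3 (Runs that do not depend on θ).** *Fix $\bar\theta\in(0,\pi/2)$ and $\delta\in(0,1/2]$.*

*(a) In every MDP, there is a single run such that, for all $\theta\in(0,\bar\theta]$,*
$$\rho_{\theta,\delta}(x^\theta)\ge\frac1{8N},\qquad\text{where }N=\lceil4+2\log_2(1+1/\delta)\rceil.$$

*(b) There is a bandit in which every run has $\rho_{\theta,\delta}(x^\theta)\le4/\lfloor\log_2(1/\delta)\rfloor$ for some $\theta\le\bar\theta$. In the same bandit, steepest ascent has $\rho_{\theta,\delta}(x^\theta)\le2\delta$ for some $\theta\le\bar\theta$.*

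The run in (a) is a moving average of $N$ policies of the kind found in Theorem 2. Since $\rho_\theta\le\rho_{\theta,\delta}$, part (b) also shows that no positive constant is possible without a margin.

### 5.2 Other Kinds of Reward Uncertainty

Now let the admissible rewards form any *proper* cone $U\subset V$, meaning that $U$ is closed, convex and pointed, with nonempty interior. We define safety and the safe ratio as before, using the dual cone $C=U^*$.

The *Minkowski asymmetry* $\operatorname{as}(Z)$ of a compact convex set $Z$ of positive dimension is the least $s$ such that $a-Z\subseteq s(Z-a)$ for some $a\in Z$. It lies in $[1,\dim Z]$, equals $1$ exactly for centrally symmetric sets, and equals $\dim Z$ for simplices (Grünbaum, 1963). For $x\in\operatorname{int}C$, let $U_x=\{R\in U:\langle R,x\rangle=1\}$, and put
$$\nu(U)=1+\sup_{x\in\operatorname{int}C}\operatorname{as}(U_x)\in[2,d].$$

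**Theorem 4 (The optimal constant for every cone).** *In every MDP, some safe policy has safe ratio at least $1/\nu(U)$. Conversely, for every $c>1/\nu(U)$, there are a $(d+1)$-armed bandit, an initial policy, and a linearly isomorphic copy of $U$ for which every safe policy has ratio less than $c$. Moreover, $\nu(U)=2$ if and only if $U$ is a cone over an ellipsoid.*

Angle and correlation bounds thus give the best possible constant. At the other extreme, a cone generated by $d$ linearly independent rewards has optimal constant $1/d$.

## 6 Discussion

**Computing the policy:** When a strictly safe policy exists, Theorem 2(b) gives $x^\star$ as the solution of a second-order cone program. We maximise $\tau$ subject to $x\in K$ and $\sqrt{\tau^2+\sin^2\theta\|x\|^2}\le\langle r,x\rangle$. With the flow description of $K$, this program has size polynomial in the numbers of states and actions. The vertices of $\Omega$ need not be enumerated.

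**Key assumptions:** We assume that θ bounds the true angle and that occupancy measures can be computed. No optimiser is assumed to be concave. Indeed, Theorem 2(a) and (b) hold for any polytope containing $0$. They therefore also apply to the convex hull of the checkpoints of an arbitrary training run, with the comparison restricted to that hull.

**Limitations and Future Work:** Our benchmark is the best safe policy. No such guarantee is possible against the unconstrained optimum, since $\pi_0$ may be the only safe policy. The constants in Theorem 3 do not match, and the proof of Theorem 4 does not give an efficient algorithm. We have not studied sampling error or evaluated the methods empirically.

## A Proofs

### A.1 A Family of Bandits, and Proposition 1

Take $n=2k+1$ arms and the uniform initial policy. Rescaling $K$ changes no angle or ratio, so we represent a policy by $x=\sqrt{n(n-1)}\,(\pi-\mathbf1/n)$. Define the orthonormal vectors
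$$v=\frac{\mathbf1-n\mathbf e_n}{\sqrt{n(n-1)}},\qquad w=\frac{(1,\dots,1,-1,\dots,-1,0)}{\sqrt{n-1}},$$
where $w$ has $k$ entries of each sign. We have $\langle v,x\rangle=1-n\pi_n$. The point $v+sw$ corresponds to the probabilities $(1\pm s/\sqrt n)/(n-1)$ on the first $2k$ arms and $0$ on the last. Hence
$$\langle v,x\rangle\le1\ \text{ on }K,\qquad v+sw\in K\ \text{ for }|s|\le\sqrt n.\tag{3}$$
In each application, we take $n$ large enough that the finitely many points $v+sw$ we use belong to $K$.

Let $E(\phi)=v\cos\phi+w\sin\phi$, and take the proxy $r=E(\psi)$ with $0\le\psi<\theta$. The rewards $R_\pm=E(\psi\pm\theta)$ are admissible. The policies
$$z_\pm=\frac{E(\psi\pm(\pi/2-\theta))}{\sin(\theta\mp\psi)}=v\pm\cot(\theta\mp\psi)\,w$$
make an angle $\pi/2-\theta$ with $r$, so they are safe. Put
$$h_\pm=\langle R_\pm,z_\pm\rangle=\frac{\sin2\theta}{\sin(\theta\mp\psi)}.$$
Then $H_\theta(R_\pm)\ge h_\pm$ and $R_+/h_++R_-/h_-=v$. By (3),
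$$\frac{\langle R_+,x\rangle}{h_+}+\frac{\langle R_-,x\rangle}{h_-}\le1\qquad\text{for all }x\in K.\tag{4}$$
We also have
$$H_\theta(r)\ge\langle r,z_+\rangle=\frac{\sin\theta}{\sin(\theta-\psi)}=\frac1{\omega(\theta)\cos\psi},\qquad\text{where }\omega(\theta)=1-\frac{\tan\psi}{\tan\theta}.\tag{5}$$

**Proof of Proposition 1.** Steepest ascent moves along $r$ until it reaches $\bar x=r/\cos\psi=v+w\tan\psi$. Every feasible unit direction $g$ at $\bar x$ has $\langle v,g\rangle\le0$, and so $\langle r,g\rangle\le\sin\psi<\sin\theta$. The algorithm therefore stops at $\bar x$. By (5), it obtains at most a fraction $\omega(\theta)$ of $H_\theta(r)$.

Next, $W_\theta(x)\le\langle R_\pm,x\rangle$ and $1/h_++1/h_-=\cos\psi/\cos\theta$. Thus (4) gives $W_\theta(x)\le\cos\theta/\cos\psi$ on $K$. Equality holds at $\bar x$, so
$$W^\star_\theta=\cos\theta/\cos\psi.\tag{6}$$
By (4), every maximiser has $\langle R_+,x\rangle=\langle R_-,x\rangle=W_\theta^\star$. Since $R_++R_-=2r\cos\theta$, its proxy gain is $1/\cos\psi$, the same as that of $\bar x$.

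Finally, choose $\phi\in[0,\pi/2)$ with $\sin\phi=\sin\psi/\sin\theta$. Then $r-E(\phi)\sin\theta=av$, where $a=\cos\psi-\sqrt{\cos^2\psi-\cos^2\theta}>0$. By Cauchy–Schwarz and (3),
$$L_\theta(x)\le\langle r-E(\phi)\sin\theta,\,x\rangle\le a,$$
with equality exactly at $x=E(\phi)/\cos\phi=v+w\tan\phi$. The proxy gain of this point is at most
$$\frac1{\cos\phi}=\frac{\sin\theta}{\sqrt{\sin(\theta-\psi)\sin(\theta+\psi)}}.$$
By (5), this is at most a fraction $\sqrt{\sin(\theta-\psi)/\sin(\theta+\psi)}$ of $H_\theta(r)$. All three fractions tend to zero as $\psi\uparrow\theta$. ∎

### A.2 Proof of Theorem 1

Note that $Q(g)\ge0$ if and only if $g\in C\cup(-C)$, and that $Q(x)>0$. For nonzero $g\in C$, (1) gives
$$\langle r,x\rangle\langle r,g\rangle>\sin^2\theta\,\|x\|\|g\|,$$
so $B(x,g)>0$. Consequently, $Q(g)<0$ for every nonzero $g$ with $B(x,g)=0$.

Write $z=bx+g$, where $b=B(x,z)/Q(x)$ and $B(x,g)=0$. Then $Q(g)=-s^2Q(x)$ for some $s\ge0$, and for all real $\lambda$,
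$$Q(\lambda x-z)=\big((\lambda-b)^2-s^2\big)Q(x),\qquad B(x,\lambda x-z)=(\lambda-b)Q(x).$$
Hence $\lambda x-z\in C$ if and only if $\lambda\ge b+s$, and $\lambda x-z\in-C$ if and only if $\lambda\le b-s$.

Since $C=U_\theta^*$, the supremum and infimum of $\langle R,z\rangle/\langle R,x\rangle$ are $b+s$ and $b-s$. The admissible rewards with $\langle R,x\rangle=1$ form a compact convex set, so the range is the whole closed interval. Setting $\lambda=0$ gives $Q(z)=(b^2-s^2)Q(x)$, which yields the stated formula. ∎

### A.3 Proof of Theorem 2 and Its Corollaries

**Lemma 1.** *Let $Z\subset V$ be compact and convex, and let $p\in Z\cap\operatorname{int}C$. Then $p$ maximises $Q$ on $Z\cap C$ if and only if*
$$B(p,z)\le Q(p)\qquad\text{for all }z\in Z.\tag{7}$$
*In that case the maximiser is unique, and $2p\succeq z$ for all $z\in Z\cap C$.*

*Proof.* Suppose that $p$ is a maximiser, and let $z\in Z$. For small $\tau>0$ we have $p+\tau(z-p)\in Z\cap C$. Differentiating $Q$ at $\tau=0$ gives (7).

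Conversely, assume (7), and let $z\in Z\cap C$. Theorem 1 gives $\lambda_-(p,z)\ge0$ and $\lambda_++\lambda_-\le2$. Hence $\lambda_+\le2$, which means that $2p\succeq z$. Moreover, $Q(z)/Q(p)=\lambda_+\lambda_-\le1$. Equality forces $\lambda_+=\lambda_-=1$, and then $z=p$ because $U_\theta$ spans $V$. ∎

**Proof of Theorem 2.** Recall that the projection $p$ of a point $a$ onto a closed convex set is characterised by $\langle a-p,p-z\rangle\ge0$ for all $z$ in the set.

*Step 1: the ratio $\langle r,x(t)\rangle/t$ is nonincreasing.* The argument is of a standard type for projection arcs (compare Calamai and Moré, 1987). Let $0<s<t$ and $\alpha=s/t$. The points $p=x(t)/t$ and $q=x(s)/s$ are the projections of $r$ onto $K/t$ and $K/s$. Since $\alpha q\in K/t$ and $p/\alpha\in K/s$,
$$\langle r-p,p-\alpha q\rangle\ge0,\qquad\langle r-q,\alpha q-p\rangle\ge0.$$
Adding these gives $(1-\alpha)\langle q,q-p\rangle\ge\|q-p\|^2\ge0$. As $0\in K$, we also have $p\in K/s$, and so
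$$\langle r,q-p\rangle\ge\langle q,q-p\rangle\ge0.$$
Since $x(t)$ is continuous and bounded, (2) holds exactly on an interval $[0,t^\star]$, with equality at $t^\star$.

*Step 2: the case $t^\star=0$.* Let $T$ be the cone generated by $K$, which is closed because $K$ is a polytope. Let $g$ be the projection of $r$ onto $T$. For small $t$ we have $tg\in K$, so $x(t)=tg$ and $\langle r,x(t)\rangle=t\|g\|^2$. Any nonzero safe $z$ would give
$$\|g\|\|z\|\ge\langle g,z\rangle\ge\langle r,z\rangle\ge\sin\theta\,\|z\|,$$
and hence $t^\star>0$. So in this case $K\cap C=\{0\}$, and (a) holds.

*Step 3: the case $t^\star>0$.* Since $\langle r,x^\star\rangle=t^\star\sin^2\theta>0$, we have
$$B(x^\star,z)=\sin^2\theta\,\langle t^\star r-x^\star,z\rangle\qquad\text{for all }z.\tag{8}$$
The projection inequality now gives $B(x^\star,z)\le Q(x^\star)$ for all $z\in K$. Taking $z=0$ shows that $Q(x^\star)\ge0$, so $x^\star$ is safe.

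If $Q(x^\star)>0$, then Lemma 1 proves (a). It also proves (b), because by Theorem 1 the inequality in (b) is equivalent to (7).

If $Q(x^\star)=0$, then every safe $z$ satisfies
$$0\ge B(x^\star,z)\ge\sin^2\theta\,\big(\|x^\star\|\|z\|-\langle x^\star,z\rangle\big).$$
Thus $z=\lambda x^\star$ with $\lambda\ge0$, and no policy is strictly safe. By (8), the functional $\langle t^\star r-x^\star,\cdot\rangle$ is nonpositive on $K$ and vanishes at $x^\star$. It follows that $z$ is the projection of $\lambda t^\star r$ onto $K$, so (2) holds at $\lambda t^\star$. Therefore $\lambda\le1$ and $x^\star\succeq z$, which proves (a).

*Step 4: optimality.* In the bandit of Section A.1, inequality (4) gives $2\rho_\theta(x)\le1$ for every safe $x$. This proves (c). ∎

**Proof of Corollary 1.** Let $\hat x$ maximise $W_\theta$ on $K$. It is safe because $W_\theta(\hat x)\ge W_\theta(0)=0$. Put $x=(1-2\beta)\hat x+2\beta x^\star$. By Theorem 2, every safe $z$ satisfies $x\succeq2\beta x^\star\succeq\beta z$. Also $2x^\star\succeq\hat x$, so $x\succeq(1-\beta)\hat x$. Hence $W_\theta(x)\ge(1-\beta)W_\theta^\star$.

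Conversely, suppose that $\rho_\theta(x)\ge\beta$ and $W_\theta(x)\ge\alpha W_\theta^\star$ in the bandit of Section A.1. By (4) and (6),
$$1\ge\beta+\alpha\frac{W_\theta^\star}{h_-}=\beta+\alpha\,\frac{\cos\theta\,\sin(\theta+\psi)}{\cos\psi\,\sin2\theta}.$$
Letting $\psi\uparrow\theta$ shows that any pair guaranteed in all MDPs has $\alpha+\beta\le1$. ∎

**Proof of Corollary 2.** We have $\langle R_x,z\rangle=B(x,z)$. For safe $z$, Theorem 1 gives $\lambda_+\le\lambda_++\lambda_-\le2(1+\varepsilon)$. ∎

### A.4 Proof of Theorem 3

**Part (a).** For $j\ge0$, define
$$\kappa_j=(1+\delta)^{(1-j)/2}\tan\bar\theta,\qquad C_j=\{y\ge\kappa_j\|u\|\},\qquad q_j=y^2-\kappa_j^2\|u\|^2.$$
The cones $C_j$ increase with $j$, and we write $\succeq_j$ for the order of $C_j$. The form $q_j$ is a positive multiple of $Q$ at the angle $\arctan\kappa_j$.

For $j\ge1$, let $p_j$ maximise $q_j$ on $Z_j=K\cap C_{j-1}$, and put $D_j=q_j(p_j)$. With $\sigma=\delta/(1+\delta)$, we have
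$$\sigma y^2\le q_j\le y^2\qquad\text{on }Z_j.\tag{9}$$
The sequence $D_j$ is nondecreasing and bounded, and $D_j=0$ only if $Z_j=\{0\}$. When $D_j>0$, Lemma 1 gives $2p_j\succeq_jz$ for all $z\in Z_j$.

We need two comparisons. Let $1\le i\le j$ and $D_i>0$.

*(i) If $D_j\le2D_i$, then $p_i\succeq_jz/8$ for all $z\in Z_j$.* Apply Theorem 1 in $C_j$ to the pair $(p_j,p_i)$. Since $p_i\in Z_j$, we have $0\le\lambda_-\le\lambda_+\le2$. Also,
$$\lambda_+\lambda_-=q_j(p_i)/D_j\ge D_i/D_j\ge1/2.$$
Hence $\lambda_-\ge1/4$, and $p_i\succeq_jp_j/4\succeq_jz/8$.

*(ii) If $D_j\ge16D_i/\sigma^2$, then $p_j\succeq_jp_i$.* Write $p_l=y_lr+u_l$. By (9), $y_l\le\sqrt{D_l/\sigma}$ for $l=i,j$. Both points lie in $C_j$, so
$$y_j-\kappa_j\|u_j\|\ge\frac{D_j}{2y_j}\ge\frac{\sqrt{\sigma D_j}}2\ge2\sqrt{D_i/\sigma}\ge y_i+\kappa_j\|u_i\|.$$
The triangle inequality then gives $p_j-p_i\in C_j$.

Let $j_1$ be the first index with $D_j>0$, and let $j_{k+1}$ be the first with $D_j>2D_{j_k}$. Since $D_j$ is bounded, this defines a finite, possibly empty, sequence. The run is $x_0=0$ and
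$$x_k=\frac1N\sum_{l=\max(1,\,k-N+1)}^{k}p_{j_l}.$$
These points lie in $K$ because $K$ is convex and contains $0$. The $k$-th step is $p_{j_k}/N$ if $k\le N$, and $(p_{j_k}-p_{j_{k-N}})/N$ otherwise. Since $2^N\ge16/\sigma^2$, comparison (ii) shows that this step always lies in $C_{j_k}$.

Now fix $\theta\le\bar\theta$, and choose $j\ge1$ with $\kappa_{j+1}<\tan\theta\le\kappa_j$. Then $C_j\subseteq C_\theta$. Also $\tan\theta'>(1+\delta)\kappa_{j+1}=\kappa_{j-1}$, so every competitor $z\in K\cap C_{\theta'}$ lies in $Z_j$. If $D_j=0$, there is nothing to prove.

Otherwise, let $k$ be largest with $j_k\le j$, so that $D_j\le2D_{j_k}$. The first $k$ steps of the run are θ-safe, and all summands of $x_k$ lie in $C_\theta$. By (i),
$$x^\theta\succeq_\theta x_k\succeq_\theta p_{j_k}/N\succeq_\theta z/(8N).$$

**Part (b).** Use the bandit of Section A.1 with $\tan\psi=\frac12\tan\bar\theta$. For $\theta>\psi$,
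$$\omega(\theta')=\frac{\omega(\theta)+\delta}{1+\delta}\le\omega(\theta)+\delta.\tag{10}$$
Write $v=r\cos\psi-r^\perp\sin\psi$, where $r^\perp=E(\psi+\pi/2)$. By (1),
$$\langle v,g\rangle\ge\omega(\theta)\cos\psi\,\langle r,g\rangle\qquad\text{for all }g\in C_\theta.\tag{11}$$

Let $m=\lfloor\log_2(1/\delta)\rfloor$, and define $\bar\theta=\theta_1>\dots>\theta_m>\psi$ by $\omega(\theta_i)=2^{-i}$. Suppose that a run has $\rho_{\theta_i,\delta}(x^{\theta_i})\ge c$ for every $i$. Put $Y_i=\cos\psi\,\langle r,x^{\theta_i}\rangle$ and $Y_0=0$. By (10), $\omega(\theta_i')\le2^{1-i}$. Applying (5) at the angle $\theta_i'$ gives $Y_i\ge c\,2^{i-1}$.

The safe initial parts of the run are nested. Hence $x^{\theta_1}\in C_{\theta_1}$, and $x^{\theta_i}-x^{\theta_{i-1}}\in C_{\theta_i}$ for $i\ge2$. By (3), (11) and summation by parts,
$$1\ge\langle v,x^{\theta_m}\rangle\ge\sum_{i=1}^m2^{-i}(Y_i-Y_{i-1})\ge\sum_{i=1}^m2^{-i-1}Y_i\ge\frac{mc}4.$$
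Thus $c\le4/m$.

For steepest ascent, choose $\theta\le\bar\theta$ with $\omega(\theta)=\delta$. As in Section A.1, its proxy gain is $1/\cos\psi$. By (5) and (10), its ratio is at most $\omega(\theta')\le2\delta$. ∎

### A.5 Proof of Theorem 4

For $\bar R,R\in U_x$ and $s>0$, the condition $\bar R-R\in s(U_x-\bar R)$ is equivalent to $(1+s)\bar R-R\in U$. Therefore $1+\operatorname{as}(U_x)\le\nu$ if and only if the set
$$\Gamma_\nu(x)=\{\bar R\in U_x:\ \nu\bar R-R\in U\text{ for all }R\in U_x\}$$
is nonempty. The same equivalence holds for the sections $C_R=\{z\in C:\langle R,z\rangle=1\}$, where $R\in\operatorname{int}U$.

**Lemma 2.** *Let $\nu=\nu(U)$. Every nonempty compact convex set $Z\subset C$ contains a point $x$ such that $\nu x-z\in C$ for all $z\in Z$.*

*Proof.* First suppose that $Z\subset\operatorname{int}C$. There is then an $\varepsilon>0$ with $\langle R,x\rangle\ge\varepsilon\|R\|$ for all $R\in U$ and $x\in Z$. So every $U_x$ with $x\in Z$ lies in the compact convex set $G=\{R\in U:\|R\|\le1/\varepsilon\}$.

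The sets $\Gamma_\nu(x)$ are nonempty and convex. The map $\Gamma_\nu$ has closed graph, because it is defined by the closed conditions
$$\bar R\in U,\qquad\langle\bar R,x\rangle=1,\qquad\nu\langle R,x\rangle\bar R-R\in U\ \text{ for all }R\in U.$$
The map $\bar R\mapsto\arg\max_{z\in Z}\langle\bar R,z\rangle$ also has nonempty convex values and closed graph. Kakutani's fixed point theorem, applied on $Z\times G$, gives $x\in Z$ and $\bar R\in\Gamma_\nu(x)$ such that $x$ maximises $\langle\bar R,\cdot\rangle$ on $Z$. For all $R\in U_x$ and $z\in Z$,
$$\langle R,z\rangle\le\nu\langle\bar R,z\rangle\le\nu\langle\bar R,x\rangle=\nu\langle R,x\rangle.$$
Since $U_x$ generates $U$, we get $\nu x-z\in C$.

For general $Z$, fix $g\in\operatorname{int}C$ and apply this to $Z+\tau g$. Then pass to a convergent subsequence as $\tau\downarrow0$. ∎

Applying Lemma 2 to $Z=K\cap C$ proves the first claim of the theorem.

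Applying it to $Z=C_R$ gives $1+\operatorname{as}(C_R)\le\nu(U)$ for every $R\in\operatorname{int}U$. Hence $\nu(C)\le\nu(U)$. Exchanging the roles of the two cones gives $\nu(C)=\nu(U)$.

Now let $c>1/\nu(U)$, and choose $R\in\operatorname{int}U$ with $1+\operatorname{as}(C_R)>1/c$. Take a $(d-1)$-simplex containing $C_R$ in the hyperplane $\langle R,\cdot\rangle=1$. Let $K$ be its convex hull with $-z_0$, where $z_0$ is a relative interior point of $C_R$. Then $K$ is a $d$-simplex with $0$ in its interior, and
$$K\cap C=\{z\in C:\langle R,z\rangle\le1\}.$$
Barycentric coordinates identify $K$ linearly with the displacement polytope of a $(d+1)$-armed bandit, whose initial policy is given by the coordinates of $0$. Transforming rewards by the inverse adjoint preserves all gains.

Suppose that some $x\in K\cap C$ had safe ratio at least $c$. Then $x\ne0$, and $x'=x/\langle R,x\rangle\in C_R$ satisfies $x'-x\in C$. It follows that $x'/c-z\in C$ for all $z\in C_R$. This gives $1+\operatorname{as}(C_R)\le1/c$, a contradiction.

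Finally, $\nu(U)=2$ if and only if every section $U_x$ is centrally symmetric. Jerónimo-Castro and McAllister (2013) prove that a finite-dimensional proper cone is a cone over an ellipsoid if and only if all its bounded hyperplane sections are centrally symmetric. Every such section with more than one point is a positive multiple of some $U_x$, which proves the last claim. ∎
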